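# One Running Average per Step Is Worth Full Information in Online Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning among agents who each receive an arbitrary stream of convex losses, fixed in advance. At every step, an agent deploys a model and queries one agent, who answers with one number: the average loss of this model on all its data so far. The aim is to minimize regret for a personal weighted combination of the streams. We prove that this feedback is asymptotically as good as observing every loss function. For Lipschitz losses on the unit ball of $\mathbb R^d$, our algorithm has regret $\sqrt T+\widetilde O(T^{1/3})$ after $T$ steps. The first term is exactly the full-information minimax regret. The dimension and the number of agents enter only the second term, polynomially. Every deterministic query rule, round-robin included, suffers regret $\Omega(\sqrt{dT})$. We also treat arbitrary norms and exp-concave losses.

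## 1 Introduction

Devices that learn together keep collecting data whether or not anyone contacts them. A short message can therefore summarize a long history. Asadi et al. (2022) built a model of collaborative mean estimation on this observation: at each step, an agent queries one peer and receives the average of *all* of that peer's samples. They noted that such a query carries far more information than a bandit pull, and exploited it with round-robin strategies. Their analysis covers i.i.d. scalar data, and leaves data drift and general learning tasks open.

In this work, we determine what such a query is worth when the task is convex learning and the data drift arbitrarily. An agent deploys a model, and one peer reports the running average of its own losses at that model. The agent sees no gradients and no individual losses, and it pays for every model that it evaluates.

When evaluations concern only the latest loss, regret grows with the dimension $d$. It is of order $\sqrt{dT}$ even with two evaluations per step, against $\sqrt T$ under full information. We show that **one running average per step closes this gap, including the leading constant**. The result follows from a transfer theorem: with this feedback, an agent can match continuous exponential weights up to lower-order terms. We also show that the gain requires unpredictable queries.

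There are two difficulties. The first is *lag*. Locating a good model takes at least of order $d$ queries, and the losses change in the meantime. The second is the *cost of exploration*. A nonsmooth loss can rise sharply just outside the explored region. We remove the lag by reweighting the entire trajectory of a sampler. We pay for exploration with the gain, given by Jensen's inequality, from playing near the mean of a distribution instead of sampling from it.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 describes the algorithm, and Section 5 gives upper and lower bounds. Section 6 treats curved losses, and Section 7 concludes.

## 2 Related Work

The model of Asadi et al. (2022) has been made scalable (Galante et al., 2025) and private (Yakimenka et al., 2024), in both cases for i.i.d. data. Fermanian et al. (2026) learn collaboration weights from batch data. Like Réda et al. (2022), we take the weights as given. Our focus is on what queries can reveal.

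Bandit convex optimization evaluates the latest loss at the deployed point (Flaxman et al., 2005; Bubeck et al., 2021). Recent methods reach $\widetilde O(d^{3/2}\sqrt T)$ (see He & Zhang, 2026, and references therein). Regret $\Omega(d\sqrt T)$ is unavoidable even for noisy quadratics (Shamir, 2013). With two evaluations per step, the rate is $\Theta(\sqrt{dT})$ (Duchi et al., 2015; Shamir, 2017).

The closest work is that of Narayanan & Rakhlin (2017), who track exponential weights with a random walk. Their walk evaluates cumulative losses at no cost in regret, and their regret bounds depend on the dimension at leading order. Bouland et al. (2023) use stale estimates to sample from a slowly changing distribution on a finite set.

We borrow several ideas. Our target distribution comes from exponential weights (Hazan et al., 2007) and its regularized form (Gopi et al., 2022; Agarwal et al., 2023). The sampler combines hit-and-run (Lovász & Vempala, 2006; Belloni et al., 2015), ensemble directions (Goodman & Weare, 2010), the rule of Barker (1965), delayed acceptance (Christen & Fox, 2005) and stepping out (Neal, 2003). We also use likelihood ratios of trajectories (Glynn, 1990), the SAGA estimator (Defazio et al., 2014) and mean-preserving exploration (Abernethy et al., 2008b).

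## 3 Problem Setting

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $\mathcal X$ be a convex body contained in its unit ball. There are $A\ge1$ agents and a known horizon $T\ge3$. At step $t$, agent $l$ receives a convex, 1-Lipschitz loss $f_{l,t}:\mathcal X\to[-1,1]$. The losses are arbitrary but fixed in advance.

We take the perspective of one agent, with personal weights $\alpha_l\ge0$ summing to one. Write
$$f_t=\sum_l\alpha_lf_{l,t},\qquad F_{l,t}=\sum_{s\le t}f_{l,s},\qquad F_t=\sum_l\alpha_lF_{l,t}.$$
At step $t$, the agent deploys $X_t\in\mathcal X$ and incurs $f_t(X_t)$, without observing it. It queries one agent $l$ and receives the running average $F_{l,t}(X_t)/t$.

**Definition 1 (Regret).** The regret of the agent is
$$R_T=\mathbb E\sum_{t=1}^Tf_t(X_t)-\min_{x\in\mathcal X}F_T(x).$$

**Remark 1 (Special cases).** With squared losses and weights uniform on a class, the best model is the empirical class mean. This is the objective of Asadi et al. (2022, Section 7) without stationarity. With $A=1$, the problem is bandit convex optimization in which the player observes $F_t(X_t)$ instead of $f_t(X_t)$.

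We write $\mathrm{poly}$ for any quantity bounded by $C(dA\ln T)^C$, with $C$ universal, and $\mu(h)$ for $\int h\,d\mu$.

## 4 Proposed Approach

### 4.1 Main Concepts

Fix $\beta\in(0,1]$ and a continuous convex regularizer $r:\mathcal X\to[0,T]$.

**Definition 2 (Target).** Let $U_t=\beta(F_t+r)$. The target $\mu_t$ is the distribution on $\mathcal X$ with density proportional to $e^{-U_t}$. Its mean is $m_t$.

We first describe a sampler for a function $U$ that can be evaluated exactly. Set $\epsilon=T^{-2}$, $L=\ln(1/\epsilon)$ and $H=\lceil\log_2(3T)\rceil$. Take $k$ and $n_1$ from Facts 1 and 2 in Appendix A. Set $n_2=\lceil60L^2(H+1)\rceil$ and $N=kn_1n_2$, so that $N=\mathrm{poly}$.

**Definition 3 (Exact run).** An exact run for $U$ updates $k$ particles in $\mathcal X$, one after the other. For the current particle, let $\widehat\Sigma$ be the empirical covariance of the others, and repeat the following $n_1$ times.

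1. Draw a direction from $\mathcal N(0,\widehat\Sigma)$. Let $v$ be the vector joining the endpoints of the chord of $\mathcal X$ through the particle in this direction.
2. Make $n_2$ successive *proposals*. From position $x$, propose $y=x+2^{-i}\xi v$, with $i$ uniform on $\{0,\dots,H\}$ and $\xi$ uniform on $[-1,1]$. If $y\in\mathcal X$, move to $y$ with probability $\phi(U(y)-U(x))$, where $\phi(\Delta)=\frac1{4(1+e^\Delta)}$.

Our agent cannot evaluate any single $U_t$ twice. To *read* a point $y$, it deploys $y$ at $A$ different times $t_l$, queries each agent once, and forms
$$\widetilde U(y)=\beta\Big(\sum_l\alpha_lF_{l,t_l}(y)+r(y)\Big).$$
Since a proposal may be a very poor model, the agent approaches it in $n$ small moves.

**Definition 4 (Screened run).** A screened run follows Definition 3, but treats a proposal $y\in\mathcal X$ as follows. Draw a standard exponential variable $\zeta$. Read the *waypoints* $y^{(b)}=x+\frac bn(y-x)$ for $b=0,\dots,n$, and reject as soon as $\widetilde U(y^{(b)})-\widetilde U(y^{(0)})>\zeta$. If this never happens, the proposal *passes*. It is then accepted with probability $q(\widetilde\Delta)$, where
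$$q(\Delta)=e^D\phi(\Delta),\qquad D=\max_b\widetilde U(y^{(b)})-\widetilde U(y^{(0)}),\qquad\widetilde\Delta=\widetilde U(y^{(n)})-\widetilde U(y^{(0)}).$$

The readings are out of date by the end of the run. A single weight corrects for this.

**Definition 5 (Weight of a run).** For a vector $\Delta$ indexed by the passed proposals, let
$$W(\Delta)=\prod_{i\text{ accepted}}\frac{q_i(\Delta_i)}{q_i(\widetilde\Delta_i)}\ \prod_{i\text{ passed, not accepted}}\frac{1-q_i(\Delta_i)}{1-q_i(\widetilde\Delta_i)}.$$
We denote by $\Delta^t$ the vector of differences $U_t(y)-U_t(x)$ over these proposals.

### 4.2 Algorithm

Our algorithm, *RunEW*, uses the parameters
$$p=\frac1{1000\sqrt d\,(L+1)},\qquad S=4N,\qquad B=\Big\lfloor\frac1{100N\beta}\Big\rfloor,\qquad n=\Big\lfloor\frac{pB}{8NA}\Big\rfloor-1.$$
Let $\tau=\lceil\frac{SA}p\ln\frac{SA}\epsilon\rceil$. We assume $\beta\le\beta_0$, where $1/\beta_0=200N\tau(1+SA/p)=\mathrm{poly}$. Then
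$$B\ge\tau\Big(1+\frac{SA}p\Big),\qquad pB\ge32NAL,\qquad n\ge\frac{pB}{16NA},\qquad\theta:=2\beta B\le\frac1{50N}.\tag{1}$$

*Frame* $j\ge0$ consists of steps $jB+1,\dots,(j+1)B$. Each frame performs one screened run, starting where the previous run ended. The initial particles are i.i.d. from $\mu_0$, which requires no query. Each proposal is allotted exactly $(n+1)A$ Sample steps, and unused ones are idle. A run is stopped if it has not finished within the first half of its frame.

The agent has $S$ memory slots, two for each proposal of the current and previous runs. When a proposal passes, its slots receive $x$ and $y$. Empty slots and idle steps use the *default point*, which is the first particle at the start of the frame. We write $u_s$ for the point in slot $s$, and $M_{s,l}$ for the last total refreshed from agent $l$ for this slot, initially zero.

**Algorithm 1 (RunEW, step $t$).** Let $y_t$ be the point that the run would read next, and let $\bar u=\frac1S\sum_su_s$. Draw an independent *coin* $c_t$ that selects one action.

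- **Sample**, with probability $p$. Deploy $y_t$ and make the next query of the run.
- **Refresh** $(s,l)$, with probability $p/(SA)$ for each pair. Deploy $u_s$, query $l$, and set $M_{s,l}\leftarrow F_{l,t}(u_s)$.
- **Exploit**, with probability $1-2p$. Deploy a nearest point of $\mathcal X$ to
$$z_t=\frac{\widehat m_{t-1}-py_t-p\bar u}{1-2p}.\tag{2}$$

Then **Estimate**. Using the values of $M$ from before the step, compute
$$\widehat F_t(u_s)=\sum_l\alpha_l\Big[M_{s,l}+\frac{SA}p\mathbf 1_{\{c_t=(s,l)\}}\big(F_{l,t}(u_s)-M_{s,l}\big)\Big].\tag{3}$$
Consider the run of the frame preceding that of step $t+1$. Let $\bar x^0$ and $\bar x^1$ be the averages of its initial and final particles. Compute $\widehat\Delta^t$ like $\Delta^t$, with $\widehat F_t$ in place of $F_t$. Let $\widehat W_t$ be $W(\widehat\Delta^t)$ clipped to $[1/2,2]$, and set
$$\widehat m_t=\bar x^0+\widehat W_t(\bar x^1-\bar x^0).\tag{4}$$
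In frame 0, the default point serves as $\widehat m_{t-1}$.

The shift in (2) offsets exploration, so that the deployed model has conditional mean $\widehat m_{t-1}$ whenever $z_t\in\mathcal X$. After initialization, a step costs $\mathrm{poly}$ arithmetic operations and evaluations of $r$, and at most one chord and one nearest-point computation.

### 4.3 Baselines

We compare with two baselines on the Euclidean unit ball.

**Oracle.** The agent observes each function $f_t$. For $d\ge3$, the minimax regret is exactly $\sqrt T$ (Abernethy et al., 2008a).

**Round-robin.** The agent observes running averages at points chosen by a deterministic rule. We allow it to deploy other, randomized, models.

## 5 Theoretical Analysis

We state four lemmas and then the main results. The appendices contain the proofs. Write $\pi_t=\mu_t^{\otimes k}$.

**Lemma 1 (Mixing).** *Every proposal of an exact run for $U_t$ preserves $\pi_t$. The whole run maps any measure $\nu\le4\pi_t$ of mass $|\nu|\le1$ to within total variation $21N\epsilon$ of $|\nu|\pi_t$.*

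One screened run can stand in for an exact run at any nearby time, including a later one.

**Lemma 2 (Change of measure).** *Condition on the coins. Consider a screened run up to any fixed proposal, and a time $t$ within $2B$ of all its readings.*

1. *On the box $\|\Delta-\Delta^t\|_\infty\le\theta$, we have $1/2\le W\le2$, and all second partial derivatives of $W$ are bounded by 4.*
2. *From any initial particles, reweighting by $W(\Delta^t)$ gives the positions and directions the law of an exact run for $U_t$.*

Next we control exploration. At step $t$, call a waypoint *safe* if $U_{t-1}(y^{(b)})-U_{t-1}(y^{(0)})\le\zeta+1$. If $y_t$ is an unsafe waypoint, let $y_t^\circ$ be the preceding waypoint. Otherwise let $y_t^\circ=y_t$. In both cases, $\|y_t-y_t^\circ\|\le2/n$.

**Lemma 3 (Exploration is dominated by the target).** *For $t>B$, the following bounds hold up to a measure of mass $\mathrm{poly}/T$.*

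1. *The initial and final configurations of the previous frame's run each have law at most $4\pi_{t-1}$.*
2. *Each of the points $y_t^\circ,u_1,\dots,u_S$ has law at most $48\mu_{t-1}$.*

*Moreover, $\sum_{t>B}p\,\mathbb P(y_t\ne y_t^\circ)\le NAT/B$.*

The particles in (4) are old, but the expectation of $\widehat m_{t-1}$ is up to date.

**Lemma 4 (No lag).** *For $t>B$, we have $\|\mathbb E\widehat m_{t-1}-m_{t-1}\|\le\mathrm{poly}\cdot(\beta^2+1/T)$.*

Combining the last two lemmas gives the transfer theorem.

**Theorem 1 (Transfer).** *For every $\beta\le\beta_0$ and every loss sequence, RunEW satisfies*
$$\mathbb E\sum_{t=1}^Tf_t(X_t)\le\sum_{t=1}^T\frac{\mu_{t-1}(f_t)+f_t(m_{t-1})}2+\frac1\beta+\mathrm{poly}\cdot(\beta^2T+1).$$

The square on $\beta$ is essential. An error of $\mathrm{poly}\cdot\beta T$, which an uncorrected lag would cause, balances $1/\beta$ only at $\mathrm{poly}\cdot\sqrt T$. With the square, both terms can be of order $T^{1/3}$, and the regularizer alone sets the leading term.

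**Theorem 2 (Full-information regret).** *Let $\psi:\mathcal X\to[0,\Omega]$ be continuous and 1-strongly convex for $\|\cdot\|$, with $\Omega\le2T$. With $r=\sqrt{T/(2\Omega)}\,\psi$ and $\beta=\min(\beta_0,T^{-1/3})$, RunEW satisfies*
$$R_T\le\sqrt{2\Omega T}+\mathrm{poly}\cdot T^{1/3}.$$
*In particular, on the Euclidean unit ball,*
$$R_T\le\sqrt T+\mathrm{poly}\cdot T^{1/3}.$$

The leading term is the standard bound for mirror descent with exact gradients. On the simplex with the $\ell_1$ norm, it equals $\sqrt{2T\ln d}$. The next result shows what cannot be improved.

**Theorem 3 (Lower bounds).** *Let $\mathcal X$ be the Euclidean unit ball, with $d\ge3$ and $A=1$. Allow the agent to query points other than those it deploys.*

1. *Every algorithm has $R_T\ge\max\{\sqrt T,\min(T,d)/8\}$ on some sequence of linear losses.*
2. *If $T\ge d$ and the queried points are a deterministic function of earlier answers, then $R_T\ge\sqrt{dT}/6$ on some such sequence. The same bound holds in expectation for every algorithm if the losses may depend on earlier queries.*

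Thus the minimax regret on the ball is $(1+o(1))\sqrt T$ as $T\to\infty$, uniformly over $d\ge3$ and $dA\le T^c$, for some universal $c>0$. This matches the Oracle baseline. A remainder that grows with $d$ is necessary, and the round-robin baseline loses a factor of order $\sqrt d$.

## 6 Extension to Curved Losses

A loss $f$ is $\gamma$-exp-concave if $e^{-\gamma f}$ is concave. Examples include bounded mean estimation, least-squares regression and logistic regression. Theorem 1 retains half of the gain from Jensen's inequality, which is enough to exploit this curvature.

**Theorem 4 (Exp-concave losses).** *Suppose that every $f_t$ is $\gamma$-exp-concave, with $0<\gamma\le1$. With $r=0$ and $\beta=\min(\beta_0,T^{-1/3},\gamma/110)$, RunEW satisfies*
$$R_T\le\mathrm{poly}\cdot(T^{1/3}+1/\gamma).$$

Here running averages improve the exponent of $T$ itself. Ordinary bandit feedback is limited to $\sqrt T$ even for noisy quadratics (Shamir, 2013).

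## 7 Conclusion

For Lipschitz convex losses under arbitrary drift, one running average of the deployed model per step attains the full-information minimax regret on the ball, to first order. Several questions remain.

**The remainder.** We do not know whether $T^{1/3}$ is necessary. Our polynomial factors have high degree, and we make no claim about practical performance.

**Unknown classes.** The weights $\alpha_l$ are given here. Learning them under drift first requires a suitable notion of similarity.

**Changing comparators.** Our regret compares with the best fixed model. The value of running averages for tracking a moving model is a natural next question.

## Appendix A. Proof of Lemma 1

Let $\mu$ have a log-concave density on $\mathcal X$, with mean $m$ and covariance $\Sigma$. Write $|v|_\Sigma=(v^\top\Sigma^{-1}v)^{1/2}$. We use two known results.

**Fact 1.**

- (a) A closed half-space containing $z$ has mass at least $1/e-|z-m|_\Sigma$.
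- (b) For $R\ge1$, we have $\mu(|x-m|_\Sigma>R\sqrt d)\le e^{1-R}$.
- (c) In dimension one, the set where the density is below $\epsilon$ times its maximum has mass at most $\epsilon$.
- (d) There is $k=\mathrm{poly}$, independent of $\mu$, for which each of the following holds with probability at least $1-\epsilon$. The mean of $k$ independent samples is within $10^{-3}$ of $m$ in $|\cdot|_\Sigma$. The empirical covariance of $k-1$ independent samples satisfies $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$.

For (a)–(c), see Lovász & Vempala (2007, Section 5). Part (d) is the standard consequence of (b), by truncation and Hoeffding's inequality.

**Fact 2.** Suppose $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$. A hit-and-run step draws a direction from $\mathcal N(0,\widehat\Sigma)$ and resamples the point from $\mu$ restricted to the resulting line. From any initial law at most $\mu/\epsilon$, a number $n_1=O(d^3\ln^5(d/\epsilon))$ of steps brings the law within total variation $\epsilon$ of $\mu$.

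This is the mixing bound of Lovász & Vempala (2006). The form above follows by a linear change of coordinates from Belloni et al. (2015, Theorem 4) and Lovász & Vempala (2007, Lemma 5.13).

**Invariance.** Given the direction and the other particles, a proposal is symmetric along the chord. Since $\phi(\Delta)=e^{-\Delta}\phi(-\Delta)$, it preserves $\mu_t$ on each chord, and hence preserves $\pi_t$.

**One chord.** Parametrize the chord by $[0,1]$. Let $V$ be the restriction of $U_t$, shifted to have minimum zero, and let $\lambda\propto e^{-V}$. Set $I=\{V\le1\}$ and $I'=\{V\le L\}$. Since $V$ is convex and at most $3T$,
$$|I|\ge1/(3T),\qquad|I'|\le L|I|.$$
Fact 1(c) gives $\lambda(I')\ge1-\epsilon$.

Some $i\in\{0,\dots,H\}$ satisfies $|I'|\le2^{-i}<2|I'|$. Thus, from $x\in I'$, the proposal density at any $y\in I$ is at least $1/(4(H+1)|I'|)$. The acceptance probability is at least $\phi(1)\ge1/15$. Consequently, the transition from $x$ dominates $1/(60L(H+1))$ times the uniform law on $I$.

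Couple the chain with a stationary copy using this common component. They fail to meet within $n_2$ proposals with probability at most $\epsilon$ plus the probability that either lies outside $I'$ before some proposal. Averaged over a start drawn from $\lambda$, this is at most $(2n_2+1)\epsilon$.

Hit-and-run steps also preserve $\pi_t$, so all intermediate laws are at most $4\pi_t$. Replacing each group of $n_2$ proposals by a hit-and-run step therefore changes the final law by at most $4kn_1(2n_2+1)\epsilon\le12N\epsilon$.

**One particle.** Consider a measure $g\pi_t$ with $g\le4$ and mass at most one. Let $\bar g$ be the integral of $g$ over the current particle against $\mu_t$. The event $\{\bar g<4\epsilon\}$ and the event that $\widehat\Sigma$ fails Fact 1(d) each have mass at most $4\epsilon$. Outside these events, the conditional law of the particle is at most $\mu_t/\epsilon$.

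By Fact 2, replacing its $n_1$ steps by an independent draw from $\mu_t$ costs at most $9\epsilon$. After $k$ such replacements, the measure is $|\nu|\pi_t$. The total error is at most $21N\epsilon$. ∎

## Appendix B. Proof of Lemma 2

Given the coins, the times allotted to every reading are fixed. Hence $D$ and $\widetilde\Delta$ are functions of $(x,y)$, whether or not all the readings are made.

Each reading is within $\theta$ of $U_t$. For a given proposal, convexity of $U_t$ then gives
$$|\widetilde\Delta-\Delta^t|\le2\theta,\qquad D\le\max(0,\Delta^t)+2\theta.$$
Since $\phi(\Delta)\le e^{-\max(0,\Delta)}/4$, we have $q\le e^{4\theta}/4\le1/3$ within distance $2\theta$ of $\Delta^t$. In particular, $q(\widetilde\Delta)$ is a valid probability.

Direct differentiation gives $|q'|,|q''|\le q$ and $|(\ln q)''|\le1/4$. On this interval, the first two derivatives of both $\ln q$ and $\ln(1-q)$ are therefore bounded by one. Each factor of $W$ equals one at $\widetilde\Delta_i$, so $|\ln W|\le3N\theta\le0.06$ on the box. Part 1 follows.

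Reweighting by $W(\Delta^t)$ replaces each acceptance probability $q(\widetilde\Delta)$ by $q(\Delta^t)$, and leaves all other conditional laws unchanged. A proposal passes with probability $e^{-D}$. Its overall acceptance probability becomes $e^{-D}q(\Delta^t)=\phi(\Delta^t)$, which proves part 2. ∎

## Appendix C. Proof of Lemma 3

Let $t$ lie in frame $j\ge1$. A run needs at most $pB/8$ Sample steps, and the first half of a frame contains at least $pB/4$ in expectation. By Chernoff's bound and (1), it fails to finish with probability at most $e^{-pB/32}\le\epsilon$. Discarding probability $T\epsilon=1/T$, we condition on coins for which runs $0,\dots,j-1$ finish.

For $|s-s'|\le2B$, we have
$$\pi_s\le e^{2k\theta}\pi_{s'}\le2\pi_{s'}.\tag{5}$$

**Part 1.** We claim that, for $i\le j$, the law of the particles at the start of frame $i$ is at most $2\pi_{iB}$, up to mass $42iN\epsilon$. This is true for $i=0$.

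For the induction, let $\nu$ be the dominated part of this law. By (5), $\nu\le4\pi_{(i+1)B}$. By Lemma 2, its image under the screened run is at most twice its image under an exact run for $U_{(i+1)B}$. By Lemma 1, the latter image is at most $\pi_{(i+1)B}$, up to mass $21N\epsilon$. The exceptional part keeps its mass. This proves the claim, and (5) gives part 1.

**Part 2.** Write $U=U_{t-1}$ and $\mu=\mu_{t-1}$, and set aside the exceptional mass. Fix a proposal of run $j-1$ or $j$, and an index $b$. By the claim, (5) and Lemma 2, the joint law of the position $x$ and the direction is at most 8 times their law in an exact run started from $\pi_{t-1}$. In that run, $x\sim\mu$ is independent of the direction.

Fix the direction and the multiplier $2^{-i}\xi$. The map $x\mapsto y^{(b)}$ translates each line of that direction along itself, so it is injective and preserves volume. Over $\zeta$, the waypoint is safe with probability at most $e^{1+U(x)-U(y^{(b)})}$. For every $h\ge0$, a change of variables gives
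$$\mathbb E\big[h(y^{(b)})\mathbf 1_{\{y\in\mathcal X,\ y^{(b)}\text{ safe}\}}\big]\le8e\,\mu(h).$$

The coins determine which waypoint, if any, is scheduled at step $t$. Any waypoint that survived its reading is safe, since $2\theta<1$. Hence $y_t^\circ$ is the scheduled waypoint and safe, the preceding waypoint and safe, or the default point. Its law is at most $(16e+4)\mu\le48\mu$. Each slot holds either a specified safe waypoint or the default point, so the same bound applies.

**The last claim.** An unsafe waypoint causes rejection once it has been read. Each proposal therefore spends at most $A$ Sample steps at unsafe waypoints. There are at most $T/B$ frames after frame 0, and $c_t$ is independent of $\{y_t\ne y_t^\circ\}$. The bound follows. ∎

## Appendix D. Proof of Lemma 4

Let $t$ lie in frame $j\ge1$, and let $\mathcal H$ be the history before step $t-1$. Let $\mathcal E$ be the event that runs $0,\dots,j-1$ finish and that every pair $(s,l)$ is refreshed in the $\tau$ steps before step $t-1$. This event is determined by $\mathcal H$, and
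$$\mathbb P(\mathcal E^c)\le T\epsilon+SA\,e^{-p\tau/(SA)}\le2/T.$$

By (1), these $\tau$ steps come after the midpoint of frame $j-1$. On $\mathcal E$, the stored totals for run $j-1$ are therefore within $\tau$ of their values at time $t-1$. Equation (3) gives
$$\mathbb E[\widehat\Delta^{t-1}\mid\mathcal H]=\Delta^{t-1},\qquad\|\widehat\Delta^{t-1}-\Delta^{t-1}\|_\infty\le\kappa:=2\beta\tau(1+SA/p)\le\theta.$$
Set $W^*=W(\Delta^{t-1})$. By Lemma 2, clipping is inactive on $\mathcal E$. In a Taylor expansion around $\Delta^{t-1}$, the linear term has conditional mean zero, so
$$|\mathbb E[\widehat W_{t-1}\mid\mathcal H]-W^*|\le2N^2\kappa^2\quad\text{on }\mathcal E.$$
Let $m^*=\bar x^0+W^*(\bar x^1-\bar x^0)$. Both $m^*$ and $\widehat m_{t-1}$ have norm at most 3, and $\|\bar x^1-\bar x^0\|\le2$. Hence
$$\|\mathbb E\widehat m_{t-1}-\mathbb Em^*\|\le4N^2\kappa^2+12/T.$$

Now condition on coins for which runs $0,\dots,j-1$ finish. By Lemma 2, $W^*$ has mean one given the initial particles. Thus the expectation of $m^*$ equals that of $W^*\bar x^1$. This is the expected final average in an exact run for $U_{t-1}$ from the same initial law. By the claim in Appendix C and Lemma 1, it is within $\mathrm{poly}/T$ of $m_{t-1}$. The other coins contribute $O(1/T)$. Since $\kappa=\mathrm{poly}\cdot\beta$, the lemma follows. ∎

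## Appendix E. Proof of Theorem 1

Frame 0 contributes an excess loss of at most $2B\le1/\beta$. Fix $t>B$, and let $\mu=\mu_{t-1}$ have mean $m$ and covariance $\Sigma$. The point $m$ is interior, so $f_t$ has a subgradient $g$ there, of dual norm at most one. Define
$$h(x)=f_t(x)-f_t(m)-\langle g,x-m\rangle\in[0,4],\qquad J=\mu(h)=\mu(f_t)-f_t(m).$$

**Points near the mean are cheap.** Suppose $|z-m|_\Sigma\le1/10$. By Fact 1(a), every closed half-space containing $z$ has mass more than $1/4$. Hence $z$ is interior to $\mathcal X$. A subgradient of $h$ at $z$ gives such a half-space on which $h\ge h(z)$, so $h(z)\le4J$. Since $h$ is convex and $h(m)=0$,
$$|z-m|_\Sigma\le1/160\quad\Longrightarrow\quad z\in\mathcal X\ \text{ and }\ h(z)\le J/4.\tag{6}$$

**An auxiliary model.** Define $z^\circ$ by (2), with $y_t^\circ$ in place of $y_t$. Let $X^\circ$ equal $y_t^\circ$, $u_s$ or $z^\circ$ according to $c_t$. These candidates are determined before $c_t$ is drawn, so
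$$\mathbb EX^\circ=\mathbb E\widehat m_{t-1},\qquad\|X^\circ\|\le4.\tag{7}$$

Let $\mathcal G$ be the event that, in the norm $|\cdot|_\Sigma$, both $\bar x^0$ and $\bar x^1$ are within $10^{-3}$ of $m$, and $y_t^\circ,u_1,\dots,u_S$ are within $\sqrt d(L+1)$ of $m$. Lemma 3 and Fact 1 give $\mathbb P(\mathcal G^c)\le\mathrm{poly}/T$. On $\mathcal G$,
$$|z^\circ-m|_\Sigma\le\frac{3\cdot10^{-3}+2p\sqrt d(L+1)}{1-2p}<\frac1{160}.$$
We apply (6) to Exploit steps and Lemma 3 to the other steps:
$$\mathbb E[h(X^\circ)\mathbf 1_{\mathcal G}]\le\frac J4+96pJ+\frac{\mathrm{poly}}T\le\frac J2+\frac{\mathrm{poly}}T.$$
Equation (7) and Lemma 4 control the affine part of $f_t$. Therefore
$$\mathbb E[f_t(X^\circ)\mathbf 1_{\mathcal G}]\le f_t(m)+\frac J2+\mathrm{poly}\cdot(\beta^2+1/T).\tag{8}$$

**The deployed model.** On $\mathcal G$ we have $z^\circ\in\mathcal X$. A nearest point of $\mathcal X$ to $z_t$ is thus within
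$$2\|z_t-z^\circ\|=\frac{2p}{1-2p}\|y_t-y_t^\circ\|$$
of $z^\circ$. Averaging over $c_t$ and using the Lipschitz bound gives
$$\mathbb Ef_t(X_t)\le\mathbb E[f_t(X^\circ)\mathbf 1_{\mathcal G}]+\frac{6p}n\,\mathbb P(y_t\ne y_t^\circ)+\mathbb P(\mathcal G^c).$$
By Lemma 3 and (1), the middle terms sum to at most
$$\frac{6NAT}{nB}\le\frac{96N^2A^2T}{pB^2}\le\mathrm{poly}\cdot\beta^2T,$$
where we used $B\ge1/(200N\beta)$. Summing (8) over $t$ completes the proof. ∎

## Appendix F. Proofs of Theorems 2 and 4

Let $\ell_t=-\beta^{-1}\ln\mu_{t-1}(e^{-\beta f_t})$ and $Z_t=\int_{\mathcal X}e^{-U_t}$, so that $\sum_t\ell_t=\beta^{-1}\ln(Z_0/Z_T)$. Let $x^*$ minimize $F_T$.

The set $x^*+(\mathcal X-x^*)/T$ has volume $T^{-d}\operatorname{vol}(\mathcal X)$. On it, convexity gives $F_T+r\le F_T(x^*)+r(x^*)+3$. Since $Z_0\le\operatorname{vol}(\mathcal X)$,
$$\sum_t\ell_t\le F_T(x^*)+r(x^*)+3+\frac{d\ln T}\beta.\tag{9}$$

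**Theorem 2.** Suppose $U$ is $c$-strongly convex for a norm, $\mu\propto e^{-U}$ on a convex body, and $f$ is 1-Lipschitz for that norm. Then, for all real $s$,
$$\ln\mu\big(e^{s(f-\mu(f))}\big)\le s^2/(2c).$$
This is the logarithmic Sobolev inequality of Bobkov & Ledoux (2000, Section 3), followed by Herbst's argument.

Apply it with $s=-\beta$ and $c=\beta\sqrt{T/(2\Omega)}$. Together with Jensen's inequality, it gives
$$f_t(m_{t-1})\le\mu_{t-1}(f_t)\le\ell_t+\sqrt{\Omega/(2T)}.$$
Since $r\le\sqrt{\Omega T/2}\le T$, Theorem 1 and (9) yield
$$R_T\le\sqrt{2\Omega T}+\mathrm{poly}\cdot(1/\beta+\beta^2T).$$
The choice of $\beta$ proves the bound. For the Euclidean ball, take $\psi=\|x\|^2/2$ and $\Omega=1/2$. ∎

**Theorem 4.** Fix $t$, and write $\mu=\mu_{t-1}$, $f=f_t$ and $v=\operatorname{Var}_\mu f$. Let $\Lambda(s)=\ln\mu(e^{-s(f-\mu(f))})$, so that $\Lambda(0)=\Lambda'(0)=0$.

For $s\in[0,1]$, $\Lambda''(s)$ is the variance of $f$ under a law whose density relative to $\mu$ lies in $[e^{-2},e^2]$. Thus $e^{-2}v\le\Lambda''(s)\le e^2v$. Exp-concavity and $\beta\le\gamma/110$ give
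$$\mu(f)-f(m_{t-1})\ge\frac{\Lambda(\gamma)}\gamma\ge\frac{\gamma v}{2e^2}\ge e^2\beta v\ge\frac{2\Lambda(\beta)}\beta.$$
Hence $\frac12(\mu(f)+f(m_{t-1}))\le\mu(f)-\Lambda(\beta)/\beta=\ell_t$. Theorem 1 and (9) give $R_T\le\mathrm{poly}\cdot(1/\beta+\beta^2T)$, and the result follows. ∎

## Appendix G. Proof of Theorem 3

We use losses $f_t(x)=\langle g_t,x\rangle$ with $\|g_t\|\le1$. The best fixed model has loss $-\|\sum_tg_t\|$.

We need one property of a uniform unit vector $\omega$ in a $d'$-dimensional space. After its projection on an adaptively chosen subspace has been revealed, one direction at a time, the remaining component is conditionally uniform on a sphere in the orthogonal complement. This follows by induction from rotation invariance. The remaining component therefore has conditional mean zero. After at most $i$ directions, the revealed projection has expected squared norm at most $i/d'$.

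**Part 1.** Following Abernethy et al. (2008a), choose $g_t$ to be a unit vector orthogonal to both $\mathbb EX_t$ and $\sum_{s<t}g_s$. This defines a fixed sequence with $R_T=\sqrt T$.

For the other bound, let $b=\min(T,\lceil d/4\rceil)$. Take $g_t=\omega$ for $t\le b$, and $g_t=0$ afterwards. Before any step $t\le b$, fewer than $d/4$ directions have been revealed, so $\mathbb E\langle\omega,X_t\rangle\ge-1/2$. The expected regret is at least $b/2$, and some fixed $\omega$ attains this bound.

**Part 2.** Split time into $K=\lfloor T/b\rfloor$ blocks of length $b=\lfloor(d-1)/2\rfloor\ge d/4$, with zero losses afterwards. At the start of a block, choose a hyperplane orthogonal to the sum of all earlier $g_s$, and draw a uniform unit vector $\omega$ in it.

Let $V_t$ be the span of the projections on this hyperplane of the block's queries before step $t$. Let $g_t$ be the component of $\omega$ orthogonal to $V_t$. The answer at step $t$ depends on $\omega$ only through its projection on $V_{t+1}$. The agent's expected loss is therefore zero, while
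$$\mathbb E\langle g_t,\omega\rangle=\mathbb E\|g_t\|^2\ge1/2.$$

The sum $G_i$ of the vectors in block $i$ thus satisfies $\mathbb E\|G_i\|\ge b/2$. It is orthogonal to the sum of the earlier blocks, so
$$\mathbb E\Big\|\sum_iG_i\Big\|=\mathbb E\Big(\sum_i\|G_i\|^2\Big)^{1/2}\ge\frac1{\sqrt K}\sum_i\mathbb E\|G_i\|\ge\frac{b\sqrt K}2\ge\frac{\sqrt{dT}}6.$$

This proves the bound for losses that depend on earlier queries. If the queries are deterministic, the whole sequence is a function of the vectors $\omega$ alone. It can then be generated in advance, and some fixed realization has regret at least $\sqrt{dT}/6$. ∎
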